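# Tight Generalization and Estimation Error Bounds that Separate Model-based Networks from ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks obtained by unfolding sparse recovery algorithms are believed to need fewer training samples than ReLU networks. Existing theory supports this belief by comparing upper bounds. We prove a separation, with nearly matching upper and lower bounds on both sides. Consider networks of width $n$ and depth $L$ whose weights have bounded spectral norm and are contractive on sparse vectors, as in compressed sensing. With soft-thresholding at level $\lambda$, the worst-case generalization error on $m$ samples is $\sqrt{ns/m}$, where $s\asymp\lambda^{-2}$, at every depth $L\ge3$. With ReLU activations and the same set of weights, it is $nL/\sqrt m$ for $3\le L\le n$. Both rates are tight up to subpolynomial factors, and they are also the minimax rates of the estimation error. At large depth, removing either the threshold or the contraction destroys the gain. For the squared loss, unfolded networks attain the nearly optimal fast rate $ns/m$.

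## 1 Introduction

Unfolding turns each step of an iterative algorithm into a layer with trainable weights. The standard example is the learned iterative shrinkage and thresholding algorithm (ISTA) of Gregor and LeCun (2010). A main reason to use such networks is that they appear to learn from little data.

Shultzman, Azar, Rodrigues and Eldar (2023) asked for a theoretical explanation. They bounded the generalization error (GE) and the estimation error (EE) of ISTA networks, and of networks that unfold the alternating direction method of multipliers (ADMM). Their ISTA bound is the ReLU bound minus a data-dependent term involving the threshold.

This leaves the central question open. A gap between upper bounds does not imply a gap between errors. Moreover, the common leading term is a product of weight norms, which grows exponentially with depth for typical compressed sensing weights. We determine both errors, up to subpolynomial factors, and show that the gap is polynomial in the width and the depth.

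### 1.1 Our Contributions

Say that a class has *effective dimension* $d$ if its worst-case GE is $\min\{1,\sqrt{d/m}\}$ up to subpolynomial factors. For $3\le L\le n$ and $s\asymp\lambda^{-2}$, we obtain the following effective dimensions.

| Activation | Bounded weights, contractive on sparse vectors | Bounded weights only |
|---|---|---|
| Soft-thresholding | $ns$ | $ns$ for fixed $L$; $n^2L^2$ for $L\ge C\log n$ |
| ReLU | $n^2L^2$ | $n^2L^2$ |

- The ISTA upper bound does not depend on the depth, although the network has order $n^2L$ parameters. It covers learned thresholds, learned dictionaries and any undersampling ratio.
- The GE lower bounds hold on noiseless sparse recovery data, for every sensing matrix with unit columns and bounded norm.
- At fixed depth the threshold alone gives the bound $ns$, for both ISTA and ADMM.
- The same rates govern the EE of the best possible learning rule. We also give a noiseless problem on which every ISTA empirical risk minimizer succeeds with about $ns$ samples, while some ReLU minimizer fails with $cn^2L^2$ samples.

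### 1.2 Related Work

Behboodi et al. (2020) and Schnoor et al. (2021) bound the GE of unfolded networks in terms of the number of parameters and a depth factor. Chou et al. (2026) survey this line of work. Spectrally normalized bounds for general networks (Bartlett et al., 2017; Neyshabur et al., 2018; Shamir, 2026) are at least quadratic in $n$ in the worst case over our weights, and they contain the product of the layer norms.

The closest work to our upper bound is Muthukumar and Sulam (2023). They analyze feed-forward ReLU networks through submatrix norms and the number of active neurons. Their bound sums over the layers and requires a margin on the inactive neurons. Awasthi et al. (2024) and Li et al. (2026) treat sparse activations in one hidden layer.

We use several known ideas. Contraction on sparse vectors is standard in the analysis of iterative thresholding (Blumensath and Davies, 2009; Chen et al., 2018). Our covers build on Zhang (2002) and on the layerwise argument of Bartlett et al. (2017). The lower bounds use local decoding of Reed–Muller codes (see Yekhanin, 2012) and bit extraction, which gives capacity $n^2L^2$ for networks without norm constraints (Bartlett et al., 2019; Lu et al., 2021). The fast rate follows the approach of Srebro et al. (2010) and Liang et al. (2015).

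We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_j$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector. The norm $\|W\|_{(k)}$ is the largest spectral norm of a submatrix of $W$ with at most $k$ rows and $k$ columns.

## 2 Preliminaries

### 2.1 Network architecture

We recover $x\in\mathbb R^n$ from $y=Ax+e\in\mathbb R^{n_y}$, where $n_y\le n$ and $\|x\|,\|y\|\le1$. A network of depth $L$ computes
$$h^0=0,\qquad h^l=\phi(W^lh^{l-1}+V^ly),\quad l=1,\dots,L,$$
and predicts the projection of $h^L\in\mathbb R^n$ onto the unit ball. The activation $\phi$ acts entrywise. It is $\mathcal S_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$ for ISTA networks and $t_+=\max\{t,0\}$ for ReLU networks.

Fix $B>1$ and $0<\delta<1$. Unless stated otherwise, constants $c,C>0$ depend only on $B$ and $\delta$. Put
$$R=\frac{B}{1-\delta},\qquad s=\lceil R^2/\lambda^2\rceil,$$
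and assume $s\le n$. We consider two conditions on the weights of each layer.

- **(W1)** $\|W\|\le B$ and $\|V\|\le B$.
- **(W2)** $\|W\|_{(2s)}\le\delta$.

The ISTA and ReLU networks satisfying (W1) form the classes $\mathcal F_I^L$ and $\mathcal F_R^L$. Those satisfying both conditions form $\mathcal H_I^L$ and $\mathcal H_R^L$.

Our main upper bound holds for a larger class $\mathcal H_+^L\supseteq\mathcal H_I^L$. In it, each neuron of each layer has its own threshold in $[\lambda,\infty)$, condition (W2) holds, and (W1) is weakened as follows.

- **(W1′)** Any $s$ rows of $V$ form a matrix of norm at most $B$. Also $W=P^TQ$, where the columns of $P$ have norm at most $B$ and $\|Qh\|\le B\|h\|$ for all $s$-sparse $h$.

Condition (W1) implies (W1′), with $P=I$ and $Q=W$. All these classes increase with $L$, since zero layers can be prepended.

The conditions describe the usual compressed sensing weights. Let $D$ satisfy the restricted isometry property (RIP) $\|D_J^TD_J-I\|\le\delta$ for all $|J|\le4s$. The ISTA pair $(W,V)=(I-D^TD,\,D^T)$ then satisfies (W2). It satisfies (W1′) with $B=2$ at any undersampling ratio, by taking $P=\binom ID$ and $Q=\binom I{-D}$. It satisfies (W1) if $\|D\|^2\le B$.

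Shultzman et al. constrain the $\ell_1$ norms of the rows of $W$ instead. For the pair above with unit-norm columns, the largest such norm is at least $n/n_y-1$. The leading term of their bound is therefore exponential in $L$ once $n>2n_y$.

### 2.2 Generalization and Estimation Errors

Let $S$ consist of $m$ independent samples from a distribution $\mathcal D$ of pairs $(x,y)$. We use the loss $\|h(y)-x\|$ unless stated otherwise. Its expected and empirical values are $L_{\mathcal D}(h)$ and $L_S(h)$. The worst-case GE of a class is
$$\mathcal G(\mathcal H)=\sup_{\mathcal D}\ \mathbb E_S\sup_{h\in\mathcal H}\big(L_{\mathcal D}(h)-L_S(h)\big).$$
The EE of a learning rule $\hat h$ is
$$\mathcal E(\hat h,\mathcal H)=\mathbb E\,L_{\mathcal D}(\hat h)-L^*,\qquad L^*=\inf_{h\in\mathcal H}L_{\mathcal D}(h).$$
A learning rule may be randomized and may return a function outside $\mathcal H$. An empirical risk minimizer (ERM) returns a minimizer of $L_S$ over $\mathcal H$. We abbreviate
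$$\Delta(d)=\min\{1,\sqrt{d/m}\},\qquad \psi(t)=\exp\big(C\sqrt{\log t\,\log\log t}\big)=t^{o(1)}.$$

The following assumption is used only for lower bounds.

**Assumption 1.** The matrix $A$ has unit-norm columns and $\|A\|\le B$. Moreover, $s_0\le s\le\delta n/(2B)$, where $s_0=s_0(B,\delta)$ is a sufficiently large constant.

### 2.3 Rademacher Complexity based Bounds

Let $\mathcal N(\mathcal H,\varepsilon)$ be the largest, over $y_1,\dots,y_m$, of the covering numbers of $\mathcal H$ in the metric $\max_i\|h(y_i)-h'(y_i)\|$. Symmetrization and Dudley's bound on the Rademacher complexity (see Srebro et al., 2010) give, for $0\le\alpha\le2$,
$$\mathcal G(\mathcal H)\le 8\alpha+\frac{24}{\sqrt m}\int_\alpha^2\sqrt{\log\mathcal N(\mathcal H,\varepsilon)}\,d\varepsilon.\tag{1}$$
Standard parameter counting, as in Schnoor et al. (2021), gives the baseline.

**Theorem 1 (Parameter counting bound).** For every $L$, both $\mathcal G(\mathcal F_R^L)$ and $\mathcal G(\mathcal F_I^L)$ are at most $C\Delta(n^2L^2)$.

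For ReLU networks this cannot be improved, even under (W2).

**Theorem 2 (Lower bound for ReLU networks).** Under Assumption 1, for $3\le L\le n$,
$$\mathcal G(\mathcal H_R^L)\ge\Delta(n^2L^2)/\psi(n).$$
If also $L\ge C\log n$, then $\mathcal G(\mathcal H_R^L)\ge c\,\Delta(n^2L^2)$.

Every GE lower bound in this paper is witnessed by a distribution with $y=Ax$ and $5$-sparse $x$. All proofs are in the supplementary material.

## 3 Generalization Error Bounds: Global Properties

We begin with the property of soft-thresholding behind the separation. Let $\Sigma$ be the set of $s$-sparse vectors of norm at most $R$.

**Lemma 1 (Sparsity and contraction).** Let $T(h,y)$ be a layer of a network in $\mathcal H_+^L$. For all $h,h'\in\Sigma$ and $\|y\|\le1$,
$$T(h,y)\in\Sigma\qquad\text{and}\qquad\|T(h,y)-T(h',y)\|\le\delta\|h-h'\|.$$

Sparsity means that a layer need only be approximated entrywise to accuracy $\varepsilon/\sqrt s$, in place of $\varepsilon/\sqrt n$. Contraction means that earlier layers need geometrically less accuracy.

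**Theorem 3 (Generalization error of ISTA networks).** For every $L$,
$$\mathcal G(\mathcal H_I^L)\le\mathcal G(\mathcal H_+^L)\le C\sqrt{\frac{ns}{m}}\,\log^2(2nm).$$
Under Assumption 1, for every $L\ge3$,
$$\mathcal G(\mathcal H_I^L)\ge\Delta(ns)/\psi(s).$$

Thus, up to logarithms, $n/(\lambda^2\varepsilon^2)$ samples suffice for accuracy $\varepsilon$. For $\varepsilon<1/\psi(s)$ this number is necessary up to a factor $s^{o(1)}$.

The class is large enough to solve sparse recovery. Suppose that $A$ has the RIP above, $B\ge2$, and $x$ is $k$-sparse with $k\le s$. For the ISTA pair, the input to the activation is $x+W(h^{l-1}-x)+A^Te$. By Lemma 1, $h^l-\mathcal S_\lambda(x)$ is $2s$-sparse, so its norm is at most $\delta\|h^{l-1}-x\|+\sqrt2\|e\|$. Since $\|\mathcal S_\lambda(x)-x\|\le\lambda\sqrt k$,
$$\|h^L-x\|\le\delta^L+\frac{\sqrt2\|e\|+\lambda\sqrt k}{1-\delta}.$$
The last term is of order $\|e\|+\sqrt{k/s}$. At a fixed reconstruction accuracy, $s$ is therefore proportional to the sparsity of the signal.

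We next drop (W2). We also consider the ADMM networks
$$h^l=W^l(z^{l-1}+u^{l-1})+V^ly,\qquad z^l=\mathcal S_\lambda(h^l-u^{l-1}),\qquad u^l=u^{l-1}-\mu(h^l-z^l),$$
with $z^0=u^0=0$ and a fixed step size $\mu$. Let $\mathcal F_A^L$ be the class of those satisfying (W1), with the projection of $z^L$ as the prediction.

**Theorem 4 (ISTA and ADMM networks without contraction).** There is a constant $C'=C'(B,L,\mu)$ such that
$$\max\{\mathcal G(\mathcal F_I^L),\,\mathcal G(\mathcal F_A^L)\}\le C'\sqrt{\frac{ns}m}\,\log^{3/2}(2nm).$$
Under Assumption 1, for $C\log n\le L\le n$, we have $\mathcal G(\mathcal F_I^L)\ge c\,\Delta(n^2L^2)$.

At fixed depth, the threshold alone reduces the effective dimension from $n^2$ to $ns$. Beyond logarithmic depth, the gain requires both the threshold and the contraction.

## 4 Estimation Error Bounds: Local Properties

A large GE could in principle be caused by networks that a good learning rule never selects. The next theorem shows that no rule improves on these rates in the worst case.

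**Theorem 5 (Estimation error of ISTA, ADMM and ReLU networks).**

1. Every ERM satisfies $\mathcal E(\hat h,\mathcal H)\le\mathcal G(\mathcal H)$. Each lower bound in Theorems 2–4 also holds for $\inf_{\hat h}\sup_{\mathcal D}\mathcal E(\hat h,\mathcal H)$, where the infimum is over all learning rules.
2. For the squared loss $\|h(y)-x\|^2$, every ERM over any $\mathcal H\subseteq\mathcal H_+^L$ satisfies
$$\mathcal E(\hat h,\mathcal H)\le C\big(\sqrt{L^*r^*}+r^*\big),\qquad r^*=\frac{ns\log^4(2nm)}m.$$
3. For the squared loss, let Assumption 1 hold and let $L\ge3$. For every learning rule there is a distribution with $L^*=0$ on which
$$\mathcal E(\hat h,\mathcal H_I^L)\ge\min\{1,ns/m\}/\psi(s).$$
For $\mathcal H_R^L$ with $L\le n$, the corresponding bound is $\min\{1,n^2L^2/m\}/\psi(n)$.

The separation also appears on a single problem that both classes solve exactly.

**Corollary 1.** Let Assumption 1 hold and let $C\log n\le L\le n$. There is a noiseless distribution of $5$-sparse signals on which both $\mathcal H_I^L$ and $\mathcal H_R^L$ contain a network with zero error, and:

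- every ERM over $\mathcal H_I^L$ has expected squared error at most $Cr^*$;
- for $m\le cn^2L^2$, some ERM over $\mathcal H_R^L$ has expected squared error at least $1/8$.

## 5 Conclusion

The sample complexity of a stable ISTA network is the signal dimension times the sparsity enforced by its threshold, whatever its depth. ReLU networks with the same weights meet the parameter counting bound.

Our lower bounds are worst-case over distributions and require a bounded undersampling ratio. They do not describe what gradient descent does on a particular distribution. We do not know whether the factor $\psi(s)$ can be removed.

## References

- P. Awasthi, N. Dikkala, P. Kamath, R. Meka. Learning neural networks with sparse activations. arXiv:2406.17989, 2024.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
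- A. Behboodi, H. Rauhut, E. Schnoor. Compressive sensing and neural networks from a statistical learning perspective. arXiv:2010.15658, 2020.
- T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. Appl. Comput. Harmon. Anal., 2009.
- X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. NeurIPS, 2018.
- H.-H. Chou, J. Maly, H. Rauhut. Compressive sensing: introduction and relations to deep learning. arXiv:2608.24211, 2026.
- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. ICML, 2010.
- X. Li, Z. Sha, J. Jiang, J. Gao, A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. SIAM J. Math. Anal., 2021.
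- R. Muthukumar, J. Sulam. Sparsity-aware generalization theory for deep neural networks. arXiv:2307.00426, 2023.
- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- E. Schnoor, A. Behboodi, H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364, 2021.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- A. Shultzman, E. Azar, M. Rodrigues, Y. Eldar. Generalization and estimation error bounds for model-based neural networks. ICLR, 2023.
- D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel J. Math., 2012.
- N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
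- S. Yekhanin. Locally decodable codes. Found. Trends Theor. Comput. Sci., 2012.
- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

## A Supplementary Material

### A.1 Covering numbers of soft-thresholding layers

**Proof of Lemma 1.** Let $z=Wh+Vy$. Any $s$ entries of $z$ have joint norm at most $\delta R+B=R\le\lambda\sqrt s$. Hence fewer than $s$ entries exceed $\lambda$ in absolute value, and $T(h,y)\in\Sigma$.

Both $h-h'$ and $T(h,y)-T(h',y)$ are therefore $2s$-sparse. Thresholding is $1$-Lipschitz in each entry, so (W2) gives the contraction. ∎

An *entrywise $\eta$-cover* of a family of maps on $m$ points is a set of arrays such that each map is within $\eta$ of one array, in every output entry at every point.

**Lemma 2 (Linear maps; cf. Zhang, 2002).** On $m$ vectors $g_i$ of norm at most $b$, the matrices $X$ with $n$ rows and $\|X\|_F\le a$ have an entrywise $\eta$-cover of log-size at most $(ab/\eta)^2\log(2nm+1)$.

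*Proof.* We use the perceptron argument. Start from $\hat X=0$. While some entry $((X-\hat X)g_i)_t$ exceeds $\eta$ in absolute value, add $\pm(\eta/b^2)\mathbf e_tg_i^T$ to $\hat X$, with the sign of that entry. Each step decreases $\|X-\hat X\|_F^2$ by at least $\eta^2/b^2$. So there are at most $\lfloor(ab/\eta)^2\rfloor$ steps, each with $2nm$ possibilities. ∎

**Lemma 3 (One layer).** For every $\eta>0$ and any $m$ points $(h_i,y_i)$ with $h_i\in\Sigma$ and $\|y_i\|\le1$, the layers of $\mathcal H_+^L$ have an entrywise $\eta$-cover of log-size at most
$$Cn\eta^{-2}\log(2nm)\log(2+n/\eta).$$

*Proof.* Soft-thresholding is $1$-Lipschitz in its argument and in its threshold. After replacing $\eta$ by $\eta/3$, it suffices to cover the thresholds, the vectors $Vy_i$ and the vectors $Wh_i$ separately.

All entries of $Wh_i+Vy_i$ are at most $R$ in absolute value, so thresholds may be capped at $R$. A grid of spacing $\eta$ costs $n\log(1+\lfloor R/\eta\rfloor)\le nR^2/\eta^2$. For $V$, apply Lemma 2 with $a=B\sqrt n$ and $b=1$.

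Now write $W=P^TQ$, with columns $p_t$ and $q_j$. The entries $(Wh_i)_t=\langle p_t,Qh_i\rangle$ are bounded by $B^2R$. If $\eta\ge B^2R$, the zero array is a cover. Otherwise put $\tau=\eta/(2B^2R)$. By the Johnson–Lindenstrauss lemma, there is a linear map $\Psi$ into $\mathbb R^k$, with $k=\lceil C\tau^{-2}\log(2nm)\rceil$, such that
$$|\langle\Psi u,\Psi v\rangle-\langle u,v\rangle|\le\tau\|u\|\|v\|$$
for all $u,v$ among the $2n+m$ vectors $p_t$, $q_j$, $Qh_i$. This changes each entry by at most $\eta/2$ and at most doubles each norm.

Round the $2n$ vectors $\Psi p_t$ and $\Psi q_j$ to a fixed $\zeta$-net of the ball of radius $2B$. Since $\|h_i\|_1\le R\sqrt s$, each entry changes by at most a further $4BR\sqrt s\,\zeta$. Take $\zeta=\eta/(8BR\sqrt s)$. The rounded vectors determine the approximating array, and they take at most $(1+4B/\zeta)^{2nk}$ values. ∎

**Lemma 4 (Composition).** Let $\Sigma_0=\{0\},\Sigma_1,\dots,\Sigma_L$ be sets of $k$-sparse vectors. Let $\mathcal T_l$ be a family of maps $\Sigma_{l-1}\times\{\|y\|\le1\}\to\Sigma_l$ that are $\kappa$-Lipschitz in the first argument. Suppose that $\mathcal T_l$ has an entrywise $\eta_l$-cover of size $N_l$ on any $m$ points. Then the class of compositions has covering number at most $\prod_lN_l$ at radius
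$$2\sqrt{2k}\,\sum_{l=1}^L\kappa^{L-l}\eta_l.$$

*Proof.* We build the cover layer by layer. Fix an approximating network with $l-1$ layers, and let $\hat h_i\in\Sigma_{l-1}$ be its outputs. Cover $\mathcal T_l$ on the points $(\hat h_i,y_i)$, and choose a member of $\mathcal T_l$ from each nonempty ball.

Every $T\in\mathcal T_l$ is then entrywise within $2\eta_l$ of a chosen $\hat T$ on these points. Both maps have $k$-sparse outputs. For the true states $h_i$, it follows that
$$\|T(h_i,y_i)-\hat T(\hat h_i,y_i)\|\le\kappa\|h_i-\hat h_i\|+2\sqrt{2k}\,\eta_l.$$
Induction on $l$ completes the proof. ∎

### A.2 Generalization error bounds

**Proof of Theorem 1.** We have $\|h^l\|\le lB^l$. Changing each matrix by at most $\eta$, within (W1), therefore changes $h^L$ by at most $\eta L^2B^L$. Each of the $2L$ matrices ranges over a norm ball with an $\eta$-net of size at most $(1+2B/\eta)^{n^2}$. Hence $\log\mathcal N\le Cn^2L^2\log(4/\varepsilon)$ for $\varepsilon\le2$. Apply (1) with $\alpha=0$, and use the trivial bound $\mathcal G\le2$. ∎

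**Proof of the upper bound in Theorem 3.** By Lemma 1, Lemma 4 applies with $\Sigma_l=\Sigma$, $k=s$ and $\kappa=\delta$. Put
$$\Lambda=\frac1{1-\delta^{2/3}},\qquad\eta=\frac{\varepsilon}{2\sqrt{2s}\,\Lambda},\qquad\eta_l=\eta\,\delta^{-(L-l)/3}.$$
The resulting radius is at most $\varepsilon$, and $\sum_l\eta_l^{-2}\le\Lambda\eta^{-2}$. The final projection is $1$-Lipschitz. For $\varepsilon\ge1/m$, Lemma 3 now gives
$$\log\mathcal N(\mathcal H_+^L,\varepsilon)\le d/\varepsilon^2,\qquad d=Cns\log^2(2nm).\tag{2}$$
Apply (1) with $\alpha=1/m$. ∎

**Proof of the upper bound in Theorem 4.** In this proof, constants depend on $B$, $L$ and $\mu$. Let $g^l=(z^1,\dots,z^l)$, where $z^l=h^l$ for ISTA. Expanding the linear recursions shows that, in both architectures, $z^l=\mathcal S_\lambda(X^l(g^{l-1},y))$ for a matrix $X^l$ of norm at most a constant $K$.

Let $\mathcal T_l$ consist of all maps $(g,y)\mapsto(g,\mathcal S_\lambda(X(g,y)))$ with $\|X\|\le K$, and let $\Sigma_l$ be the union of their images. These maps are $(1+K)$-Lipschitz. All states and all inputs to $\mathcal S_\lambda$ have norm bounded by a constant, so every state has at most $C'/\lambda^2\le C's$ nonzero entries.

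Apply Lemma 2 with $a=K\sqrt n$, and Lemma 4 with $\eta_l=c'\varepsilon/\sqrt s$. This gives $\log\mathcal N\le C'ns\,\varepsilon^{-2}\log(2nm)$. Conclude by (1) with $\alpha=1/m$. ∎

### A.3 Lower bounds

Let $M\ge2$ and $0<\gamma\le1/2$. We say that $\mathcal H$ *stores $M$ bits at scale $\gamma$* if there are vectors $x_1,\dots,x_M$ and unit vectors $u_1,\dots,u_M$ with the following properties. We have $\|x_i\|\le1/2$, the observations $y_i=Ax_i$ are distinct and lie in the unit ball, and for every $\theta\in\{0,1\}^M$ some $h_\theta\in\mathcal H$ satisfies
$$h_\theta(y_i)=x_i+\gamma\theta_iu_i\qquad\text{for all }i.\tag{3}$$

**Lemma 5.** If $\mathcal H$ stores $M$ bits at scale $\gamma$, then $\mathcal G(\mathcal H)\ge\gamma\Delta(M)/8$.

*Proof.* Let $\mathcal D$ be uniform on the pairs $(x_i,y_i)$. Let $X_i$ be the number of occurrences of the $i$th pair in $S$, minus $m/M$. The loss of $h_\theta$ on that pair is $\gamma\theta_i$, so the largest gap over $\theta$ is $\frac{\gamma}{2m}\sum_i|X_i|$.

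The variance $v$ of $X_i$ lies in $[m/(2M),\,m/M]$, and $\mathbb EX_i^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|X_i|\ge v/\sqrt{1+3v}$. The expected gap is thus at least $\gamma/(4\sqrt{1+3m/M})\ge\gamma\Delta(M)/8$. ∎

Under (W2), an ISTA network cannot amplify a small signal, so it cannot usefully read a bit from one small weight. We therefore spread each bit over a codeword, and let the network run all local decodings of that bit in parallel.

**Lemma 6 (A decoder with unit spectral norms).** For all large $w$, there are a number $\gamma_0\in[1/\psi(w),1]$ and a set $\mathcal P\subset\{0,1\}^w$ of size at least $w^2/\psi(w)$ with the following properties.

Each $p\in\mathcal P$ has three nonzero entries, one of them at a fixed coordinate $0$. For every $\theta:\mathcal P\to\{0,1\}$, there are $U^1,U^2\in\mathbb R^{w\times w}$ and $u\in\mathbb R^w$, all of norm at most $1$, such that
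$$u^T\big(U^2(U^1p)_+\big)_+=\gamma_0\,\theta(p)\qquad\text{for all }p\in\mathcal P.$$
Moreover, all entries of $U^1p$ and $U^2(U^1p)_+$ are at least $-w^{-1/2}$.

*Proof.*

*Step 1: parameters.* Let $q$ be the least power of two with $q\ge\exp\sqrt{\log w\log\log w}$. Choose $v$ with $q^{v+1}\le w<q^{v+2}$, and put $N=q^v$. For large $w$,
$$2\le v\le\sqrt{\log w/\log\log w},\qquad\text{and hence}\qquad(2v)^v\le q.$$
Let $\Omega\subset\mathbb F_q^v$ be a product grid with $\lfloor q/v\rfloor$ values in each coordinate. Then $|\Omega|\ge N/(2v)^v\ge N/q$.

*Step 2: the code.* Fix a nonzero $\mathbb F_2$-linear map $\pi:\mathbb F_q\to\mathbb F_2$. Let $f_1,\dots,f_N$ be independent, uniformly random polynomials on $\mathbb F_q^v$ of total degree at most $q-2$. Define $z_j(a)=(-1)^{\pi(f_j(a))}$.

Such polynomials interpolate arbitrary values on $\Omega$, because $v(\lfloor q/v\rfloor-1)\le q-2$. They also interpolate arbitrary values on any $q-1$ points, using products of affine forms. Hence the $N|\Omega|$ bits $\pi(f_j(a))$, $a\in\Omega$, are independent and uniform. Also, each $z_j$ consists of $(q-1)$-wise independent uniform signs.

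Since $\sum_{\tau\in\mathbb F_q}\tau^i=0$ for $0\le i\le q-2$, all $a,b\in\mathbb F_q^v$ satisfy
$$\pi(f_j(a))=\sum_{\tau\ne0}\pi(f_j(a+\tau b))\pmod2.\tag{4}$$

*Step 3: norm bounds.* Identify the additive group $\mathbb F_q^v$ with $\mathbb F_2^{\log_2N}$. Put $\chi_a(\omega)=(-1)^{a\cdot\omega}$, and let $H$ be the symmetric orthogonal matrix with columns $\chi_a/\sqrt N$. Let $Z$ have columns $z_j$. We claim that, with probability greater than $1/2$,
$$\|Z\|^2\le qN\qquad\text{and}\qquad\max_j\|Hz_j\|_\infty\le q.\tag{5}$$

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $N\times N$ matrices have norm at most $1$ and expected sum $I$, then their sum has norm at least $q$ with probability at most $N(e/q)^q$. Apply this to the matrices $z_jz_j^T/N$.

Each entry of $Hz_j$ has the same $(q-2)$th moment as a normalized sum of independent signs, and this moment is at most $q^{(q-2)/2}$. So the second part of (5) fails with probability at most $N^2q^{-(q-2)/2}$. Both failure probabilities tend to zero, because $q/\log w\to\infty$. This proves the claim.

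More than half of all bit patterns on $[N]\times\Omega$ therefore have a realization satisfying (5). By the Sauer–Shelah lemma, a family containing more than half of all patterns shatters at least half of the coordinates. We obtain a shattered set of at least $N^2/(2q)\ge w^2/q^6$ pairs $(j,a)$.

Encode each such pair as $p=\mathbf e_0+\mathbf e_j+\mathbf e_a$, using disjoint groups of coordinates for $0$, $j$ and $a$. These vectors form $\mathcal P$. Given $\theta$, fix polynomials that satisfy (5) and have $\pi(f_j(a))=\theta(p)$ on $\mathcal P$.

*Step 4: the first layer shifts the codeword.* Let $\bar U^1$ be the linear map given by
$$\bar U^1p=\big(\sqrt N\,p_0,\ \ Hz_j+q\chi_a,\ \ -Hz_j-q\chi_a\big).$$
Its last two blocks are $\pm[HZ,\ q\sqrt NH]$. By (5), its norm is at most $2q\sqrt N$, and the entries of $\bar U^1p$ are at least $-2q$.

After the ReLU, the sum of the last two blocks is
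$$g=|Hz_j+q\chi_a|=q\mathbf 1+\chi_a\odot Hz_j,$$
where $\odot$ is the entrywise product. Multiplication by a character translates the Fourier transform, so
$$H(g-q\mathbf 1)=z_j(a+\cdot).$$

*Step 5: the second layer decodes.* Put $(\Gamma z)(b)=\sum_{\tau\ne0}z(\tau b)$. This is a sum of $q-1$ permutation matrices, so $\|\Gamma\|\le q-1$. The vector
$$k=\tfrac12\big((q-1)\mathbf 1-\Gamma H(g-q\mathbf 1)\big)$$
has entries $k(b)=\#\{\tau\ne0:z_j(a+\tau b)=-1\}$. By (4), every entry has parity $\theta(p)$.

Let $\bar U^2$ map the first layer to the $q-1$ blocks $k-r\mathbf 1$, for $r=0,\dots,q-2$. The constants come from the neuron with value $\sqrt N$. For each block, the part acting on that neuron has norm at most $q^2/2$, and the remaining part has norm at most $q/\sqrt2$. Hence $\|\bar U^2\|\le q^{5/2}$. All entries of these blocks are at least $-q$.

The parity of an integer $t\in[0,q-1]$ equals
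$$t_++2\sum_{r=1}^{q-2}(-1)^r(t-r)_+.$$
Summing over $b$ gives an output vector $\bar u$ with $\|\bar u\|\le2\sqrt w$ and output $N\theta(p)$.

*Step 6: normalization.* Both layers have at most $w$ neurons, and we pad them with zeros. Divide $\bar U^1$, $\bar U^2$ and $\bar u$ by $2q\sqrt w$, $q^{5/2}$ and $2\sqrt w$, respectively. The norm and entry bounds follow, and
$$\gamma_0=\frac{N}{4q^{7/2}w}\ge q^{-6}.$$
Finally, $q^6\le\psi(w)$. ∎

We now embed such networks into our classes, under Assumption 1. We use the restricted invertibility theorem (Spielman and Srivastava, 2012). If $A$ has $n$ unit columns and $0<\epsilon<1$, then some set $J$ of at least $\lfloor\epsilon^2n/\|A\|^2\rfloor$ columns has least singular value at least $1-\epsilon$.

Take $\epsilon=1-B^{-1/2}$. Then $|J|\ge cn$, and there is a matrix $E$ with $\|E\|\le\sqrt B$ and $EAx=x$ for all $x$ supported on $J$.

Our signals have the form $x=p/5$, where $p\in\{0,1\}^n$ is supported on $J$ and has at most five nonzero entries. Then $\|x\|\le1/2$, $\|Ax\|\le1$, and distinct signals have distinct observations. Since $p=5Ey$, we may use layers of the form
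$$h^l=\phi(W^lh^{l-1}+G^lp),\qquad\|G^l\|\le\sqrt B/5.$$
We choose $s_0$ so large that $\lambda\le1/20$ and $1+5\lambda\le\sqrt B$. We also use the identity
$$\mathcal S_\lambda(t+\lambda)=t_+\qquad\text{for }t\ge-2\lambda.\tag{6}$$

**Lemma 7 (Three layers).** The class $\mathcal H_I^3$ stores at least $ns/\psi(s)$ bits at a scale of at least $1/\psi(s)$. The class $\mathcal H_R^3$ stores at least $n^2/\psi(n)$ bits at a scale of at least $1/\psi(n)$.

*Proof.* For ISTA, put $w=\min\{\lfloor1/(100\lambda^2)\rfloor,|J|\}$ and $\alpha=\lambda\sqrt w$. Then $cs\le w\le s$ and $c\le\alpha\le1/10$. Choose $\lfloor|J|/w\rfloor$ disjoint blocks of $w$ coordinates in $J$, and place a copy of $\mathcal P$ in each. This gives at least $cnw/\psi(w)$ signals, each supported in one block.

Given $\theta$, apply Lemma 6 in every block. Let $U^1$, $U^2$, $U^3$ and $O$ be the block-diagonal matrices whose blocks are, respectively, the two matrices of that lemma, $\mathbf e_0u^T$ and $\mathbf 1\mathbf e_0^T$. Then $\|O\|=\sqrt w$, and $Op$ is the indicator of the block containing $p$. Define
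$$\begin{aligned}
W^1&=0,&G^1&=\alpha U^1+\lambda O,\\
W^2&=\delta U^2,&G^2&=\lambda O,\\
W^3&=\delta U^3,&G^3&=(1/5+\lambda)I.
\end{aligned}$$
We have $\|W^l\|\le\delta$ and $\|G^l\|\le\sqrt B/5$, so (W1) and (W2) hold.

Blocks not containing $p$ stay at zero. In the block containing $p$, the entry bounds of Lemma 6 and identity (6) give
$$h^1=\alpha(U^1p)_+,\qquad h^2=\delta\alpha\big(U^2(U^1p)_+\big)_+.$$
Since $p_0=1$, the output is $h^3=x+\delta^2\alpha\gamma_0\,\theta(p)\,\mathbf e_0$. This is (3), after enlarging the constant in $\psi$.

For ReLU, use a single block with $w=|J|$ and $\alpha=1/10$, and omit the terms containing $\lambda$. ∎

**Lemma 8 (Deep networks).** For $C\log n\le L\le n$, both $\mathcal H_R^L$ and $\mathcal F_I^L$ store at least $cn^2L^2$ bits at scale $1/2$.

*Proof.* Let $N=\lfloor(|J|-1)/4\rfloor$ and $1\le K\le N$. We use the $N^2K^2$ inputs
$$p=\mathbf e_0+\mathbf e_j+\mathbf e_a+\mathbf e_t+\mathbf e_r,\qquad j,a\in[N],\quad t,r\in[K],$$
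on disjoint groups of coordinates. Constants, and sums of functions of single indices, are linear in $p$. Given the bits, put
$$\Theta(j,a,t)=\sum_{r=1}^K2\cdot3^{-r}\,\theta(j,a,t,r)\in[0,1).$$

*Step 1: an unconstrained ReLU network.* In each layer $l\le K$, use $N$ neurons, indexed by $a'$, with values
$$\big(\Theta(j,a',l)+1_{a=a'}+1_{t=l}-2\big)_+=\Theta(j,a,t)\,1_{a=a'}1_{t=l}.$$
Another $N$ neurons accumulate the values from earlier layers. Layer $K+1$ adds all $2N$ neurons and obtains $\xi=\Theta(j,a,t)$.

Next, repeat the following for $i=1,\dots,K$, with two layers per repetition. Compute the leading bit $b=(3\xi-1)_+-(3\xi-2)_+$, replace $\xi$ by $3\xi-2b$, and add $(b+1_{r=i}-1)_+$ to a running total. One more layer completes the total, which equals $\theta(j,a,t,r)$.

This network has depth $3K+2$ and uses at most $2N$ neurons per layer. The entries of $G^l$ are bounded by $2$. The matrices $W^l$ do not depend on $\theta$. They have norm at most $5$, except for one of norm at most $\sqrt n$.

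*Step 2: rescaling.* Let $\beta=\min\{\delta,(B-1)/2,1/2\}$. By positive homogeneity, we may multiply layer $l$ by $\alpha_l$, where
$$\alpha_1=n^{-3},\qquad\alpha_l=\alpha_{l-1}\,\beta/\max\{1,\|W^l\|\}.$$
The rescaled network has $\|W^l\|\le\beta$ and $\|G^l\|\le2n^{-2}$. Its pre-activations have norm at most $9n^{-2}\le\lambda$. Its output is $\omega\theta$, for a fixed $\omega\ge n^{-4}c^K$.

*Step 3: the class $\mathcal H_R^L$.* One layer of norm $\delta$ turns this output into $\delta\omega\theta\,\mathbf 1/\sqrt n$. For $0\le\rho\le B$, the matrix $\rho\mathbf 1\mathbf 1^T/n$ multiplies this vector by $\rho$. It satisfies (W1), and it satisfies (W2) because $2s\rho/n\le\delta$.

After $O(K+\log n)$ such layers we reach $\theta\mathbf 1/(2\delta\sqrt n)$. A last layer with $W=\delta\,\mathbf e_0\mathbf 1^T/\sqrt n$ and $G=I/5$ outputs $x+\theta\mathbf e_0/2$.

*Step 4: the class $\mathcal F_I^L$.* A single neuron can receive the offset $\lambda p_0$ through $G$. By (6), its nonnegative value can then be multiplied by any factor in $[0,B]$ per layer. Start a spare neuron at $\mathcal S_\lambda((\lambda+1/10)p_0)=1/10$, and bring it to the value $\lambda\sqrt n/\beta$ in $O(\log n)$ layers.

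Now run the network of Step 2. Keep the spare neuron constant, and connect it with weight $\beta/\sqrt n$ to each of the $2N$ working neurons. Each of them then receives the offset $\lambda$, so (6) reproduces the ReLU computation exactly. These layers satisfy $\|W\|\le1+2\beta\le B$ and $\|G\|\le\lambda+2n^{-2}\le1/5$.

Amplify the output neuron to $\theta/2$ in $O(K+\log n)$ layers. A last layer sends it to coordinate $0$ and uses $G=(1/5+\lambda)I$. The output is $x+\theta\mathbf e_0/2$.

Both constructions have depth $O(K+\log n)$, so we may take $K=\lfloor cL\rfloor$. ∎

**Proof of the lower bounds in Theorems 2–4.** Combine Lemma 5 with Lemmas 7 and 8, and recall that the classes increase with $L$. For ReLU networks with $3\le L<C\log n$, use Lemma 7 and absorb the factor $L$ into $\psi(n)$. ∎

### A.4 Estimation error bounds

**Proof of Theorem 5, part 1.** An ERM satisfies $\mathbb EL_S(\hat h)\le L^*$, so $\mathcal E\le\mathcal G$.

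For the lower bounds, suppose that $\mathcal H$ stores $M$ bits at scale $\gamma$. We use Assouad's method. Put $\tau=\Delta(M)/4$. Under $\mathcal D_\theta$, the index $i$ is uniform, $y=y_i$, and $x=x_i+\gamma\xi u_i$. Here $\xi\in\{0,1\}$ equals $\theta_i$ with probability $(1+\tau)/2$.

Let $t_i$ be $\langle\hat h(y_i)-x_i,u_i\rangle/\gamma$, clipped to $[0,1]$. The loss of $\hat h$ is at least $\gamma|t_i-\xi|$. Comparing with $h_\theta$ gives
$$\mathcal E(\hat h,\mathcal H)\ge\frac{\gamma\tau}M\sum_i\mathbb E|t_i-\theta_i|.$$
If $\theta$ and $\theta'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is
$$\frac mM\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3m\tau^2}M\le\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Averaging over uniform $\theta$ therefore gives $\mathbb E|t_i-\theta_i|\ge1/4$. So some $\theta$ has $\mathcal E\ge\gamma\Delta(M)/16$. Apply Lemmas 7 and 8 as before. ∎

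**Proof of part 2.** Write $f_i=\|h(y_i)-x_i\|\in[0,2]$ for the errors on the sample, and $\|f\|_m^2=\frac1m\sum_if_i^2$. Let $0<\tau\le1/2$, and let $\sigma_i$ be independent uniform signs. Symmetrization with an independent copy of $S$ gives
$$\mathbb E\sup_h\big[(1-\tau)L_{\mathcal D}(h)-(1+\tau)L_S(h)\big]\le2\,\mathbb E\sup_h\Big[\frac1m\sum_i\sigma_if_i^2-\tau\|f\|_m^2\Big].\tag{7}$$

Fix the sample. Put $K=\lfloor\log_2m\rfloor+1$ and $\varepsilon_k=2^{1-k}$. For $1\le k\le K$, take an entrywise $\varepsilon_k$-cover of the vectors $f$ from (2). Subtract $\varepsilon_k$ from each center and take the positive part. This gives approximations $f^{(k)}$, taking at most $\exp(d/\varepsilon_k^2)$ values, with
$$0\le f^{(k)}\le f\le f^{(k)}+2\varepsilon_k.$$
The choice $f^{(0)}=0$ satisfies the same inequalities.

The increments $D_k=(f^{(k)})^2-(f^{(k-1)})^2$ satisfy $|D_k|\le8\varepsilon_kf$ entrywise, and they take at most $\exp(2d/\varepsilon_k^2)$ values. The remainder satisfies $0\le f^2-(f^{(K)})^2\le4\varepsilon_Kf$. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$ every $h$ satisfies
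$$\frac1m\sum_i\sigma_if_i^2\le\|f\|_m\Bigg(4\varepsilon_K+\sum_{k=1}^K8\varepsilon_k\sqrt{\frac{4d/\varepsilon_k^2+2\log(Km)}m}\Bigg)\le C\sqrt{r^*}\,\|f\|_m.$$
On this event, the supremum on the right of (7) is at most $Cr^*/\tau$. It is always at most $4$. Hence (7) is at most $Cr^*/\tau$.

For an ERM, this gives $(1-\tau)\mathbb EL_{\mathcal D}(\hat h)\le(1+\tau)L^*+Cr^*/\tau$, and so $\mathcal E\le4\tau L^*+Cr^*/\tau$. Take $\tau=\min\{1/2,\sqrt{r^*/L^*}\}$. ∎

**Proof of part 3.** Suppose that $\mathcal H$ stores $M$ bits at scale $\gamma$. Give each of the first $M-1$ indices probability $\rho=\min\{1/M,1/(2m)\}$, and give the remaining mass to the last index. Set $y=y_i$ and $x=x_i+\gamma\theta_iu_i$. Then $L^*=0$ by (3).

Each of the first $M-1$ indices is absent from the sample with probability at least $1/2$. For uniform $\theta$, any prediction at an absent index has expected squared error at least $\gamma^2/4$. So some $\theta$ has
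$$\mathcal E\ge\frac{(M-1)\rho\gamma^2}8\ge\frac{\gamma^2}{32}\min\{1,M/m\}.$$
Apply Lemmas 7 and 8 as before. ∎

**Proof of Corollary 1.** Let $\mathcal D$ be uniform on the $M\ge cn^2L^2$ noiseless pairs of Lemma 8. The ReLU network $h_\theta$ with $\theta=0$ has zero error. So does the ISTA network whose last layer has $W=0$ and $G=(1/5+\lambda)I$. Part 2 of Theorem 5 gives the claim for ISTA.

For ReLU, let $\theta$ be the indicator of the pairs absent from the sample. Then $h_\theta$ has zero empirical loss, so it is an ERM. Its expected squared error is at least $\frac14(1-m/M)$, which is at least $1/8$ for $m\le M/2$. ∎
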